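# The limits of foundation datasets: simulating data pruning with random data

Claude

*Autonomous unpublished manuscript*

## Abstract

Data pruning can beat power law scaling when examples are chosen for one known task. Much of its appeal rests on two further hopes: that a self-supervised metric can obtain such gains without labels, and that one pruned *foundation dataset* can pass them on to many tasks. We prove general limits on both. Consider any method that selects $n$ examples before seeing their labels, oversamples no region by more than a factor $\kappa$, and trains any model on them. We construct a learner that uses $O(\kappa n\log(1/\delta))$ *random* examples and has at most twice the method's excess cross-entropy, plus $O(\delta)$, on all targets at once. For power laws the logarithm disappears. Consequently, on symmetric data no self-supervised method improves the best scaling exponent. For smooth tasks on high-dimensional clusters, we show that such methods are asymptotically no better than choosing cluster weights. Finally, we find the scaling law of a dataset pruned with full supervision for $M$ independent symmetric classification tasks. To reach error $\varepsilon$, it needs a fraction $\min(1,M\varepsilon)$ of the data that random sampling needs, up to logarithms.

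## 1 Introduction

The test loss of a neural network often decays as a small power of the dataset size [1], so each further improvement is expensive. Sorscher et al. [2] argued that pruning can escape this law. In their perceptron theory, keeping the examples nearest the teacher's boundary makes the error fall at least exponentially. That strategy needs an accurate model of the task, which is the object one hoped to learn cheaply.

They proposed two ways around this cost. One is to prune with a self-supervised metric, and their prototype metric removed 20% of ImageNet with little loss. The other is to prune once and amortize the cost over many downstream models, using what they called a foundation dataset. Their theory covers neither proposal. Can pruning change the scaling *exponent* when it does not know the task? And how much of the gain survives when one subset must serve many tasks?

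Our main contributions are:

1. We prove a simulation theorem (Theorem 1). Random data reproduces any selection method at a cost of its oversampling factor times a logarithm. The theorem assumes nothing about the data distribution, the architecture or the target, and both factors are necessary.
2. We derive three consequences for self-supervised pruning.
   - (a) On symmetric data it cannot improve the exponent, even with an unlimited pool (Corollary 2).
   - (b) On high-dimensional clusters, any gain comes from changing the cluster proportions (Theorem 3).
   - (c) On long-tailed mixtures it can improve the exponent, by an amount we determine exactly (Corollary 4).
3. We determine the size of an optimal foundation dataset for $M$ tasks (Corollary 7). The lower bound allows the pruner to know every teacher. The upper bound uses a one-pass rule and an unmodified Bayesian learner.

These results concern data efficiency. The simulating learner is not computationally efficient, and Section 6 explains why that should be expected.

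## 2 Background and related work

### 2.1 Theories of data pruning

Exact asymptotics are known for score-based selection in linear models [2–5]. Ayed and Hayou [6] exhibit distributions on which score-based methods fail, and [7] shows that bounded reweighting does not improve the spectral exponent of a kernel. Other work studies subsets or weighted summaries chosen with labels for a single task [8–10]. These results treat particular selection rules, particular learners, or one supervised task.

### 2.2 Random versus designed samples

**Occam bounds.** A method that reads $n$ binary labels can output only $2^n$ hypotheses once its randomness is fixed. About $n/\varepsilon$ random examples suffice to find a good one among them [11, 12]. This is the closest general result we know. Its factor $1/\varepsilon$ leaves room for exponential scaling. Theorem 1 replaces that factor by $\kappa\log(1/\varepsilon)$.

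**Particular function classes.** Suitably distributed random points are nearly optimal for approximation in Hilbert and Sobolev spaces [13, 14]. Those proofs use the linear or geometric structure of the class.

### 2.3 Information-theoretic tools

Our basic lemma is the progressive mixture bound of Barron, Catoni and Yang (see [15, 16]). Combining a chain rule with a transitive symmetry recalls the area theorem in coding theory [17]. Repeated halving with fresh random samples recalls the proof of the fractional Kahn–Kalai conjecture [18]. We also use Talagrand's transport inequality [19] and the halving algorithm [20, 21]. The long-tailed model in Section 4 extends those of [22, 23].

**Summary.** These tools are not new, and the case $M=1$ of Corollary 7 follows from the Occam and halving bounds. To our knowledge, the simulation theorems and the dependence on $M$ are new.

## 3 A simulation theory of data pruning

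Inputs lie in a standard Borel space and have distribution $D$. Labels take $K\ge2$ values. A *target* $T$ is any conditional label distribution $T(\cdot|x)$, noisy or deterministic. The loss of a predictor $p$ is its excess cross-entropy,

$$\ell_T(p)=\int \mathrm{KL}\big(T(\cdot|x)\,\|\,p(\cdot|x)\big)\,dD(x).$$

Logarithms are natural, and $H$ is the binary entropy function.

A *pipeline* $A$ with budget $n$ first draws a context $\xi$ independent of the target. The context may contain a seed, an unlabeled pool and an encoder trained on that pool. The pipeline then chooses $n$ inputs, each as a function of $\xi$ and the labels seen so far. It receives a fresh label for each input and finally outputs a predictor. It is *label-free* if its inputs depend only on $\xi$. All self-supervised pruning methods are label-free, whatever model is trained afterwards.

Let $L_A(T)$ be the pipeline's expected loss. Let $q_T$ be the law of one of its $n$ inputs, chosen uniformly. We call $A$ *$\kappa$-balanced at $T$* if $q_T\le\kappa D$. Proportional stratified sampling and randomly shifted grids on a torus have $\kappa=1$, however strongly their points are correlated.

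A *passive learner* receives only i.i.d. labeled examples. Like a pipeline, it may draw contexts, so unlabeled data is free for both.

**Large gains require reweighting.** Our first result holds for each target separately (proof in App. A).

> **Theorem 1.** Fix $\kappa\ge1$.
>
> **(a)** For every pipeline $A$ with budget $n$ and every $\delta\in(0,1)$, there is a passive learner that uses at most $2\kappa n\lceil\log_2(1/\delta)\rceil$ examples and has expected loss at most
> $$2L_A(T)+\delta\log K$$
> on every target $T$ at which $A$ is $\kappa$-balanced.
>
> **(b)** Let $\nu>0$, and let $A_s$ be pipelines with budgets $s=1,2,4,\dots,n$. There is a passive learner that uses at most $2^{\nu+2}\kappa n$ examples and has the following property. If every $A_s$ is $\kappa$-balanced at $T$ and $L_{A_s}(T)\le Cs^{-\nu}$, then its expected loss on $T$ is at most $(2C+\log K)\,n^{-\nu}$.

Thus diversity, coverage and low discrepancy cannot by themselves improve the best achievable exponent. A better exponent requires an oversampling factor that grows polynomially.

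The idea is that a passive learner can run the pipeline on guessed labels, and use random examples to decide which guesses to trust. The number of examples this takes depends on how surprising the true labels are. For a balanced pipeline, that surprise is at most $\kappa n$ times the current test loss. A better predictor therefore makes the next round of guessing cheaper, and the excess over $2L_A(T)$ shrinks geometrically.

The sample size in (a) is optimal up to a constant when $\delta\le\kappa^{-2}$ is small. Take $n$ cells of mass $1/(\kappa n)$, each with an independent fair binary label, and let the label be known elsewhere. Querying each cell once is $\kappa$-balanced and gives zero loss. With $m$ random examples the average loss is at least $\kappa^{-1}(1-1/(\kappa n))^m\log2$. Reaching $\delta\log2$ therefore needs $m\ge(\kappa n-1)\log(1/(\kappa\delta))$.

**On symmetric data, self-supervised pruning cannot improve the exponent.** Call $D$ *symmetric* if a compact group $\Gamma$ acts transitively on the inputs and preserves $D$. The uniform distributions on the sphere, the torus and the Boolean cube are examples. Call a prior $\pi$ on targets *homogeneous* if it is also invariant under $\Gamma$. On the sphere, this includes every teacher network with an independent isotropic Gaussian first layer, of any depth, width and activation.

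For any prior, let $\bar p_m$ be the posterior predictive distribution after $m$ random examples, and set

$$u_m(x)=\mathbb E\,\mathrm{KL}\big(T(\cdot|x)\,\|\,\bar p_m(\cdot|x)\big),\qquad h(m)=\int u_m\,dD.$$

The function $h$ is the best average learning curve on random data. It is nonincreasing, and $h(0)\le\log K$. For a homogeneous prior, invariance gives $u_m(x)=h(m)$ at every $x$.

> **Corollary 2.** Let $D$ be symmetric.
>
> **(a)** For label-free pipelines, Theorem 1 holds at every target with $\kappa=1$, once $L_A(T)$ is replaced by the average of $L_A(T\circ\gamma)$ over Haar-distributed $\gamma\in\Gamma$.
>
> **(b)** If the prior is homogeneous and $h(m)\asymp(1+m)^{-\nu}$, then every label-free pipeline with budget $n$ has average loss at least $c(1+n)^{-\nu}$. The constant $c>0$ depends only on $h$.

If the pipeline commutes with $\Gamma$, the average in (a) equals $L_A(T)$, and the conclusion holds for each fixed target. The pool size appears nowhere, so even synthesizing the inputs does not help.

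## 4 Self-supervised pruning is data mixing

Real data is not symmetric. We now let an input be a pair $(c,g)$, where $c$ is an observed cluster from a countable set and $g\sim\mathcal N(0,I_d)$ is independent of $c$. A generator that maps $(c,g)$ to an image can be absorbed into the target.

Call a prior *$B$-smooth* if

$$\mathbb E_T\,\mathrm{TV}\big(T(\cdot|c,g),\,T(\cdot|c,g')\big)\le B\,\frac{|g-g'|}{\sqrt d}\qquad\text{whenever }|g'|\ge\sqrt d/2 .$$

The noiseless perceptron of [2] is $2$-smooth. Random networks of fixed depth with Lipschitz activations and logistic outputs are $O(1)$-smooth (App. B). No symmetry is assumed in this definition.

**In high dimension, selection within clusters does not even gain a constant factor.**

> **Theorem 3.** Let the prior be $B$-smooth. Let a label-free pipeline keep $n$ examples from an i.i.d. pool of size $n/f$, and let its average loss be $L$. Put
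> $$\delta=B\sqrt{2\log(e/f)/d}+e^{-d/4},\qquad \Delta=H(\delta)+\delta\log K,$$
> and suppose $\delta\le1/2$. Then some learner has average loss at most $L+\sqrt\Delta$ using only the following data:
> - $n$ examples drawn at random within clusters, with cluster counts distributed as those of the pipeline;
> - at most $n\sqrt\Delta$ further examples drawn from $D$.

For fixed $B$ and $K$, we have $\Delta\to0$ whenever $\log(1/f)=o(d)$, for any $n$. Asymptotically, then, the cluster counts are the only useful thing a self-supervised method can choose. With one cluster, it gains nothing over random sampling.

**Rebalancing improves the exponent exactly when the tail is the bottleneck.**

> **Corollary 4.** Let cluster $c=1,2,\dots$ have mass $w_c\asymp c^{-1-\beta}$, where $\beta>0$. Let each cluster be a copy of one symmetric space, with an independent target drawn from a homogeneous prior satisfying $h(m)\asymp(1+m)^{-\nu}$. Then the optimal average loss is
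> $$n^{-\min(\nu,\ \beta/(1+\beta))+o(1)}\ \text{ on random data},\qquad n^{-\min(\nu,\ \beta)+o(1)}\ \text{ under label-free pruning}.$$
> The second rate is attained by rebalancing the clusters of a polynomially large pool.

Self-supervised pruning can thus reduce the penalty for rare clusters. It never passes the exponent $\nu$ of learning within a cluster.

## 5 A scaling law for foundation datasets

We now give the pruner full supervision and ask it to serve many tasks. Draw $T_1,\dots,T_M$ independently from a prior $\pi$. Draw a pool of $P$ i.i.d. inputs, each carrying one label per task, with labels independent given the inputs and targets.

The pruner sees the pool, all labels and all targets. It returns a subset $S$ with $\mathbb E|S|=n=fP$. The learner sees all pool inputs, the set $S$, and all labels on $S$. It may know the pruning rule.

Let $q$ be the law of a kept input, and let $\kappa\ge1$ satisfy

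$$\int u_m\,dq\le\kappa\, h(m)\quad\text{for all }m. \tag{1}$$

This holds whenever $q\le\kappa D$. For a homogeneous prior it holds with $\kappa=1$, *for every pruner*.

**The gain from supervision is divided among the tasks.**

> **Theorem 5.** Suppose the expected loss, averaged over the $M$ tasks, is at most $\varepsilon\in(0,1)$. Put $\lambda=\big(3+\log(2K/\varepsilon)\big)\log(e/f)$. Then $h(m)\le(5+\log K)\,\varepsilon$ for some
> $$m\le n\Big(4\kappa+\frac{\lambda}{M\varepsilon}\Big)\lceil\log_2(1/\varepsilon)\rceil .$$

The two terms describe two sources of gain. The first comes from examples that are hard for all tasks. The second comes from examples that happen to be hard for a particular task. Selecting one example from $1/f$ candidates supplies about $\log(1/f)$ nats, and independent tasks must share them.

**Keeping mistakes attains the bound.** Suppose labels are binary and deterministic. The *Bayes classifier* of a task predicts by majority vote under $\pi$ conditioned on the kept examples. It is unaware of how they were selected.

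Choose $\tau$ uniformly from $\{0,\dots,P-1\}$ and scan the first $\tau$ pool examples. Keep an example if at least one of the $M$ current Bayes classifiers misclassifies it.

> **Theorem 6.** For any prior, let $I(P)=\sum_{m<P}h(m)/\log2$. This rule keeps at most $\min(P,\,M I(P))$ examples in expectation. Each final classifier has expected error at most $I(P)/P$.

> **Corollary 7.** Let the prior be homogeneous, with deterministic binary labels and $h(m)\asymp m^{-\nu}$ for some $0<\nu\le1$. Allow pools of size up to $\varepsilon^{-C}$, for a fixed $C>1/\nu$. The smallest expected size of a common subset that gives mean classification error at most $\varepsilon$ on $M$ tasks is
> $$n^*(\varepsilon,M)=\varepsilon^{-1/\nu}\,\min(1,\,M\varepsilon),$$
> up to factors polylogarithmic in $1/\varepsilon$, uniformly in $M$.
>
> For perceptrons with uniform teachers and inputs on the sphere in $\mathbb R^N$, and pools of a sufficiently large size polynomial in $N/\varepsilon$,
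> $$n^*(\varepsilon,M)=N\min(M,\,1/\varepsilon),$$
> up to factors polylogarithmic in $N/\varepsilon$.

Priors satisfying the hypothesis exist for every $\nu<1$ (App. D).

Up to logarithms, a foundation dataset follows the unpruned power law until the error reaches $1/M$. The exponential scaling of [2] can begin only below that level. For a new independent task, the selection is label-free, and Corollary 2 applies.

**Many models of one task.** The same law holds in the worst case for $M$ models of a single $\pm1$-valued target $F$. Give model $j$ the prior distribution of the product $F\,T_j\,T'$, where $T_j$ is held fixed and $T'\sim\pi$. Learning $F$ under this prior is identical to learning $T_j$ under $\pi$. Corollary 7 therefore applies to these $M$ Bayes classifiers.

## 6 Discussion

**Summary.** Pruning can gain by reweighting the inputs, or by tailoring the subset to particular tasks. The first gain is bounded by the oversampling factor and disappears, up to a logarithm, under symmetry. The second is divided by the number of independent tasks.

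**Limitations.** We compare pruning with the best use of random data. A fixed suboptimal training algorithm may benefit more.

Our passive learner takes exponential time, and this is probably unavoidable. Queries in pairs $(x,\,x\oplus e_i)$ on the Boolean cube are $1$-balanced and recover a noisy parity in polynomial time. An efficient version of Theorem 1 would therefore learn noisy parities from random examples.

Our label sets are finite. Theorem 3 gives an additive guarantee, which is informative only at losses above $\sqrt\Delta$. Theorem 5 allows label noise, but its matching upper bound is proved only without noise.

The 20% saving on ImageNet in [2] is a constant factor, and is consistent with our results.

**Outlook: what a foundation dataset can share.** Inequality (1) identifies the resource that can be amortized. It is the ratio between the task-averaged reducible loss on the kept examples and the same loss on random examples. Unless that ratio grows polynomially with scale, a dataset serving very many independent tasks cannot improve the exponent. Measuring this ratio on real corpora would test whether foundation datasets can do so.

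# Appendix

## A The simulation theorem: detailed derivations

### A.1 Aggregating candidate predictors

We include the proof of the following standard bound [15, 16].

**Lemma 8.** Let $(p_z)$ be a finite family of predictors, and let $Q$ be a distribution on the indices. From $k\ge0$ i.i.d. labeled examples one can construct a predictor $\hat p$ such that, for every target $T$ and every distribution $R$ on the indices,

$$\mathbb E\,\ell_T(\hat p)\le\sum_zR(z)\,\ell_T(p_z)+\frac{\mathrm{KL}(R\|Q)}{k+1}.$$

*Proof.* Assume that the right side is finite. Consider $k+1$ examples $(x_s,y_s)$; the last is used only in the analysis. Define

$$W_t=\sum_zQ(z)\prod_{s\le t}p_z(y_s|x_s),\qquad \hat p_t(y|x)=\frac1{W_t}\sum_zQ(z)\,p_z(y|x)\prod_{s\le t}p_z(y_s|x_s).$$

Under our assumption $W_t>0$ almost surely; when $W_t=0$, define $\hat p_t$ arbitrarily. Since $\hat p_t(y_{t+1}|x_{t+1})=W_{t+1}/W_t$, the losses telescope:

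$$\sum_{t=0}^k\mathbb E\,\ell_T(\hat p_t)=\mathbb E\log\frac{\prod_{s\le k+1}T(y_s|x_s)}{W_{k+1}}.$$

Jensen's inequality gives

$$\log W_{k+1}\ge\sum_zR(z)\sum_{s\le k+1}\log p_z(y_s|x_s)-\mathrm{KL}(R\|Q).$$

The sum of the losses is therefore at most $(k+1)\sum_zR(z)\ell_T(p_z)+\mathrm{KL}(R\|Q)$. Take $\hat p$ to be the average of $\hat p_0,\dots,\hat p_k$, and use convexity of $\ell_T$. ∎

The construction does not use $R$, so $R$ may depend on the unknown target.

### A.2 One round of simulation

Suppose the learner holds a predictor $p$, possibly random. Draw a fresh context $\xi$ for the pipeline $A$. For each sequence $z$ of $n$ labels, let $p_z$ be the output of $A$ when it receives those labels.

Let $Q$ be the law of $z$ when every query $x$ is answered from $p(\cdot|x)$. The learner can compute $Q$. Let $R$ be the law of $z$ when queries are answered from $T(\cdot|x)$.

Averaging over $\xi$ gives $\mathbb E\sum_zR(z)\ell_T(p_z)=L_A(T)$. The $t$-th query is the same function of $(\xi,z_1,\dots,z_{t-1})$ under both laws. Since $\xi$ is independent of $p$, the chain rule gives

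$$\mathbb E_\xi\,\mathrm{KL}(R\|Q)=n\int\mathrm{KL}\big(T(\cdot|x)\,\|\,p(\cdot|x)\big)\,dq_T(x).$$

Lemma 8, applied with $k$ fresh examples, yields a predictor $p'$ with

$$\mathbb E\,\ell_T(p')\le L_A(T)+\frac n{k+1}\,\mathbb E\int\mathrm{KL}\big(T(\cdot|x)\,\|\,p(\cdot|x)\big)\,dq_T(x). \tag{2}$$

In particular, if $q_T\le\kappa D$, then

$$\mathbb E\,\ell_T(p')\le L_A(T)+\frac{\kappa n}{k+1}\,\mathbb E\,\ell_T(p). \tag{3}$$

### A.3 Proof of Theorem 1

Start from the uniform predictor, whose loss is at most $\log K$ on every target.

For (a), run $r=\lceil\log_2(1/\delta)\rceil$ rounds with $k=\lfloor2\kappa n\rfloor$. The coefficient in (3) is at most $1/2$. The final loss is therefore at most $2L_A(T)+2^{-r}\log K$.

For (b), run rounds $j=0,\dots,\log_2n$. In round $j$, use $A_{2^j}$ and $k=\lfloor2^{\nu+1}\kappa2^j\rfloor$. The total number of examples is at most $2^{\nu+2}\kappa n$.

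Let $\ell_j$ be the expected loss after round $j$, with $\ell_{-1}\le\log K$. By (3),

$$\ell_j\le C2^{-j\nu}+2^{-\nu-1}\ell_{j-1}.$$

Hence $b_j=2^{j\nu}\ell_j$ satisfies $b_j\le C+b_{j-1}/2$. It follows that $b_j\le2C+\log K$ for all $j$. ∎

### A.4 Proof of Corollary 2

For (a), draw a Haar-distributed $\gamma$. Whenever $A$ asks for $x$, query $\gamma x$ instead. When $A$ outputs $p$, output the predictor $x\mapsto p(\cdot|\gamma^{-1}x)$. The loss of this new pipeline on $T$ is $\mathbb E_\gamma L_A(T\circ\gamma)$.

By transitivity, the law of $\gamma x$ does not depend on $x$. Averaging over $x\sim D$ shows that this law is $D$. Because $A$ is label-free, its inputs are independent of $\gamma$. The new pipeline is therefore $1$-balanced at every target, and Theorem 1 applies.

For (b), apply (2) with $p=\bar p_k$ and average over the prior. The law $q$ does not depend on $T$, and $u_k$ is identically $h(k)$. The predictor $p'$ uses $2k$ random examples, so its average loss is at least $h(2k)$. Thus the pipeline's average loss $L$ satisfies

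$$L\ge h(2k)-\frac n{k+1}\,h(k).$$

Suppose $c_1(1+m)^{-\nu}\le h(m)\le c_2(1+m)^{-\nu}$, and take $k=\lceil2^{\nu+1}(c_2/c_1)n\rceil$. Then $L\ge c_12^{-\nu-1}(1+k)^{-\nu}$. ∎

## B Self-supervised pruning on clustered data

### B.1 Proof of Theorem 3

**Coupling the inputs.** Put the kept inputs $(c_i,g_i)$ in uniformly random order, and include this order in the context $\xi$. Let $\mu$ be the law of the resulting list, and write $P=n/f$.

Any fixed $n$-subset of the pool, randomly ordered, has law $D^{\otimes n}$. Summing over subsets gives $\mu\le\binom PnD^{\otimes n}$, and hence

$$\mathrm{KL}(\mu\|D^{\otimes n})\le n\log(e/f).$$

By the chain rule, the same bound holds for the average divergence of the law of $(g_i)$, given $(c_i)$, from the standard Gaussian.

Talagrand's inequality [19] states that a law $\rho$ on Euclidean space can be coupled to the standard Gaussian with expected squared distance at most $2\,\mathrm{KL}(\rho\|\mathcal N(0,I))$. Apply it conditionally on $(c_i)$. We obtain i.i.d. standard Gaussian vectors $g_i'$, independent of $(c_i)$, such that

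$$\frac1n\sum_i\mathbb E|g_i-g_i'|^2\le2\log(e/f). \tag{4}$$

Extend this coupling to the whole context $\xi$, using the conditional law of $\xi$ given the kept list. All these variables are independent of $T$.

**The learner.** The learner first draws $(c_i)$ from its law under the pipeline. For each $i$ it obtains a random labeled example $(c_i,g_i',y_i')$ from cluster $c_i$. It then samples $\xi$ from its conditional law given $(c_i,g_i')_{i\le n}$.

For a label sequence $z$, let $p_z$ be the pipeline's output on $(\xi,z)$. Under $Q$, let the $z_i$ be independent, with $z_i=y_i'$ with probability $1-\delta$, and with $z_i$ uniform on the other labels otherwise. The learner applies Lemma 8 with $k=\lfloor n\sqrt\Delta\rfloor$.

**Coupling the labels.** Given $T$ and the inputs, couple each $z_i\sim T(\cdot|c_i,g_i)$ maximally with $y_i'$, independently over $i$. Let $R$ be the conditional law of $z$ given $T$, the inputs and $y'$. Then $(T,\xi,z)$ has the same law as in the real pipeline, so $\mathbb E\sum_zR(z)\ell_T(p_z)=L$.

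The chi-squared tail bound gives $\Pr(|g_i'|<\sqrt d/2)\le e^{-d/4}$. Smoothness, (4) and the Cauchy–Schwarz inequality then give

$$\frac1n\sum_i\Pr(z_i\ne y_i')\le\delta.$$

Since $\delta\le1/2$,

$$\mathbb E\,\mathrm{KL}(R\|Q)\le\mathbb E\log\frac1{Q(z)}\le n\Big(\delta\log\frac{K-1}\delta+(1-\delta)\log\frac1{1-\delta}\Big)\le n\Delta .$$

By Lemma 8, the average loss is at most $L+n\Delta/(k+1)\le L+\sqrt\Delta$. ∎

### B.2 Examples of smooth priors

A perceptron with uniform direction separates $g$ and $g'$ with probability $\angle(g,g')/\pi$. This is at most $|g-g'|/|g'|$, so $B=2$ suffices.

Next consider a network with $1$-Lipschitz activations and independent centered weights of variance at most $C$ divided by the fan-in. Each layer multiplies the expected squared difference per coordinate by at most $C$. With $r$ layers, the expected squared difference of the output logits is therefore at most $C^r|g-g'|^2/d$. The logistic link is Lipschitz, so $B=O(C^{r/2})$.

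### B.3 Proof of Corollary 4

The targets on different clusters are independent, so the Bayes predictor on a cluster uses only the labels from that cluster.

On random data, the optimal loss is

$$\sum_cw_c\,\mathbb E\,h\big(\mathrm{Bin}(n,w_c)\big)\asymp\sum_cw_c(1+nw_c)^{-\nu}.$$

Here the lower bound follows from Jensen's inequality and the upper bound from a Chernoff bound. Splitting the sum at $c=n^{1/(1+\beta)}$ gives the first rate.

For a label-free pipeline, condition on $\xi$ and let $n_c$ be the number of its inputs in cluster $c$. By Corollary 2(b), its loss is at least a constant times $\sum_cw_c(1+n_c)^{-\nu}$. The first cluster contributes $\Omega(n^{-\nu})$. At least $n$ of the first $2n$ clusters are empty, and they contribute $\Omega(n^{-\beta})$.

For the upper bound, let $Z=\sum_{c\le n}w_c^{1/(1+\nu)}$. Keep $\lfloor nw_c^{1/(1+\nu)}/Z\rfloor$ random examples from each cluster $c\le n$. A pool of size $n^{3+\beta}$ contains enough examples, except with exponentially small probability. The loss is

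$$O\big(n^{-\nu}Z^{1+\nu}+n^{-\beta}\big)=n^{-\min(\nu,\beta)+o(1)}.\qquad∎$$

## C Foundation datasets: the lower bound

### C.1 An exponential moment

**Lemma 9.** Let $p,p'$ be label distributions with $r(y)=\log(p(y)/p'(y))\le b$ on the support of $p$, where $b\ge0$. For $s=1/(2+b)$,

$$\mathbb E_{y\sim p}\,e^{sr(y)}\le1+2s\,\mathrm{KL}(p\|p').$$

*Proof.* For $r\le b$ we claim that $r^2\le(2+b)(r-1+e^{-r})$.

When $r\le0$, this follows from $r-1+e^{-r}\ge r^2/2$. When $r\ge0$, observe that

$$(2+r)(r-1+e^{-r})-r^2=r-2+(2+r)e^{-r}.$$

The right side vanishes at zero and has derivative $1-(1+r)e^{-r}\ge0$, which proves the claim.

Since $\mathbb E_pe^{-r}\le1$, we obtain $\mathbb E_pr^2\le(2+b)\,\mathrm{KL}(p\|p')$. Now use $e^t\le1+t+t^2$, valid for $t\le1$, with $t=sr$. ∎

The second-moment estimate used here is standard; see [15].

### C.2 Proof of Theorem 5

Fix $m\ge0$. For each task $j$, draw an auxiliary sample $V_j$ of $m$ random examples. Given the targets, these samples are independent of each other, the pool and the pruner. Let $\bar p^{\,j}$ be the resulting posterior predictive distribution, and define

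$$\tilde p^{\,j}=(1-\varepsilon/2)\,\bar p^{\,j}+\frac{\varepsilon}{2K},\qquad r_j(x,y)=\log\frac{T_j(y|x)}{\tilde p^{\,j}(y|x)}.$$

Then $r_j\le b:=\log(2K/\varepsilon)$. Since $-\log(1-\varepsilon/2)\le\varepsilon$, we also have

$$\mathbb E\,\mathrm{KL}\big(T_j(\cdot|x)\,\|\,\tilde p^{\,j}(\cdot|x)\big)\le u_m(x)+\varepsilon. \tag{5}$$

**Guessing the pruned dataset.** Regard the $M$ tasks as one target with vector labels. Condition on the pool inputs, the targets, the auxiliary samples and the learner's seed.

Let $z$ consist of $S$ and all labels $y_{ij}$ with $i\in S$. Let $p_z$ be the product of the learner's $M$ predictors on this input. Let $R$ be the true conditional law of $z$. Then

$$\mathbb E\sum_zR(z)\,\ell(p_z)\le M\varepsilon,\qquad R(z)\le\prod_{i\in S}\prod_jT_j(y_{ij}|x_i).$$

The second inequality holds because $z$ can occur only if the labels on $S$ take the specified values.

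Under $Q$, include each index in $S$ independently with probability $f$, and draw its labels independently from the $\tilde p^{\,j}$. The law $Q$ depends only on the pool inputs and the auxiliary samples. Since $PH(f)\le n\log(e/f)$,

$$\mathbb E\,\mathrm{KL}(R\|Q)\le n\log(e/f)+\mathbb E\sum_{i\in S}\sum_jr_j(x_i,y_{ij}). \tag{6}$$

**Sharing the selection among tasks.** Let $\mu_0$ be the joint law of $\big(x,(T_j,V_j,y_j)_{j\le M}\big)$ for a fixed pool example. Let $\mu$ be the corresponding law for a kept example, defined by

$$\mathbb E_\mu\varphi=\frac1n\,\mathbb E\sum_{i\in S}\varphi\big(x_i,(T_j,V_j,y_{ij})_{j\le M}\big).$$

Then $\mu\le\mu_0/f$, and the $x$-marginal of $\mu$ is $q$. The chain rule gives

$$\int\mathrm{KL}\big(\mu(\cdot|x)\,\|\,\mu_0(\cdot|x)\big)\,dq(x)\le\mathrm{KL}(\mu\|\mu_0)\le\log(1/f).$$

Under $\mu_0(\cdot|x)$, the $M$ triples $(T_j,V_j,y_j)$ are independent. With $s=1/(2+b)$, Lemma 9 and (5) give

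$$\log\mathbb E_{\mu_0}\Big[e^{s\sum_jr_j}\,\Big|\,x\Big]\le2sM\big(u_m(x)+\varepsilon\big).$$

Apply the entropy inequality $\mathbb E_\rho\varphi\le\mathrm{KL}(\rho\|\rho_0)+\log\mathbb E_{\rho_0}e^\varphi$ conditionally on $x$. Integrating against $q$ and using (1), we find

$$\mathbb E_\mu\sum_jr_j\le(2+b)\log(1/f)+2M\big(\kappa h(m)+\varepsilon\big).$$

Combining this with (6),

$$\mathbb E\,\mathrm{KL}(R\|Q)\le n\big[\lambda+2M(\kappa h(m)+\varepsilon)\big]. \tag{7}$$

**Iterating.** Apply Lemma 8 with $k$ fresh examples, each labeled for all tasks. The resulting predictor uses $m+k$ random examples per task, together with variables independent of the targets. The posterior factorizes over tasks, so its expected loss is at least $Mh(m+k)$. By (7),

$$h(m+k)\le\varepsilon+\frac n{k+1}\Big[\frac\lambda M+2\kappa h(m)+2\varepsilon\Big].$$

Take $k=\lfloor n(4\kappa+\lambda/(M\varepsilon))\rfloor$. Then, for every $m$,

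$$h(m+k)\le\tfrac12h(m)+\tfrac52\varepsilon.$$

Starting from $h(0)\le\log K$, induction gives $h(tk)\le5\varepsilon+2^{-t}\log K$. Set $t=\lceil\log_2(1/\varepsilon)\rceil$. ∎

## D Foundation datasets: the matching upper bound

### D.1 Proof of Theorem 6

For the analysis, run the scan through the whole pool. Fix a task $j$, and track the prior mass of the targets that agree with $T_j$ on all kept examples.

Each mistake of classifier $j$ is kept, and at least halves this mass. Examples kept for other tasks cannot increase it. The mass never falls below $\omega_j$, the prior mass of the targets agreeing with $T_j$ on the entire pool. Classifier $j$ therefore makes at most $\log_2(1/\omega_j)$ mistakes.

The expectation of $\log_2(1/\omega_j)$ is the entropy, in bits, of the pool labels given the inputs. By the chain rule this entropy equals $I(P)$. Every kept example is a mistake for some task, which proves the size bound.

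Example $t+1$ is independent of the targets and of the first $t$ steps. The probability of a mistake on it thus equals the classifier's expected test error after $t$ steps. Averaging over $t=\tau$ gives error at most $I(P)/P$. ∎

### D.2 Proof of Corollary 7

**Upper bound.** We have $I(P)=O(P^{1-\nu})$ for $\nu<1$, and $I(P)=O(\log P)$ for $\nu=1$. Choose $P=\varepsilon^{-1/\nu}\,\mathrm{polylog}(1/\varepsilon)$ so that $I(P)/P\le\varepsilon$. Theorem 6 then gives $n\le P\min(1,M\varepsilon)$.

**Lower bound.** Suppose the mean classification error is at most $\varepsilon<1/2$. Assigning probability $1-\varepsilon$ to each predicted label gives mean cross-entropy at most $H(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$.

For small $\varepsilon$ we may assume $n\ge\varepsilon$. Otherwise $S$ is empty with probability at least $1-\varepsilon$, and the error stays bounded away from zero. Hence $\lambda=O(\log^2(1/\varepsilon))$.

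Apply Theorem 5 with $\kappa=1$ and loss $H(\varepsilon)$. Its conclusion $h(m)\le6H(\varepsilon)$ forces $m=\Omega(H(\varepsilon)^{-1/\nu})$. Therefore

$$n\Big(1+\frac1{M\varepsilon}\Big)\,\mathrm{polylog}(1/\varepsilon)\ge\varepsilon^{-1/\nu},$$

as required.

**Perceptrons.** For $m\ge N\ge2$, halfspaces through the origin induce at most $J=2(em/(N-1))^{N-1}$ labelings of $m$ points [24]. Thus $I(m)\le\log_2J=O(N\log(em/N))$.

For a lower bound on $h$, let $\eta$ be the Bayes classification error after $m$ random examples. Then $\eta\le h(m)/\log2$. By Markov's inequality, with probability at least $1/2$ the teacher disagrees with the Bayes classifier on at most a fraction $2\eta$ of inputs.

Given the inputs, there are at most $J$ possible Bayes classifiers. The teachers within disagreement $2\eta$ of any one of them lie in a spherical cap of angle $4\pi\eta$. Such a cap has measure at most $(C'\eta)^{N-1}$, for an absolute constant $C'$. Hence $J(C'\eta)^{N-1}\ge1/2$, which gives $h(m)=\Omega(N/m)$.

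Substituting these two estimates into the arguments above proves the perceptron formula. ∎

### D.3 Homogeneous priors with a prescribed exponent

Fix $\nu\in(0,1)$. Let inputs be uniform on $\{0,1\}^{\mathbb N}$, which acts on itself by coordinatewise addition. Grow a random decision tree that reads the coordinates in order. Independently, each node splits with probability $2^{-\nu}$, and otherwise becomes a leaf with a fair random label. This prior is homogeneous.

Take the least depth $t$ with $2^t\ge2m$. With probability at least $1/2$, the depth-$t$ cell of a test input contains no training input. Independently, the tree reaches that cell with probability $2^{-\nu t}$. On these two events the test label is a fair coin independent of the training labels. Thus $h(m)=\Omega(m^{-\nu})$.

Conversely, the labels of $m$ inputs are determined by the outcomes at the nodes they visit, and each node has three possible outcomes. The expected number of visited nodes is at most

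$$\sum_t2^{-\nu t}\min(2^t,m)=O(m^{1-\nu}).$$

Therefore $mh(m)\le\sum_{s<m}h(s)=O(m^{1-\nu})$, and $h(m)\asymp m^{-\nu}$.
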